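\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\gm}{\mathfrak{g}}

\title{\LARGE\bfseries A Short Convergence Proof for Min-Max Gradient Search\\ in Constrained Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained simulation optimization, an objective and its constraints are observed only through noisy simulation runs. \citet{jin2026} introduced min-max gradient search (MGS) for this problem and proved that it reaches stationarity at the rate $\tilde O(T^{-1/3})$. Their proof follows the usual approach to gradient descent-ascent: it differentiates the value function of the inner maximization and tracks the moving maximizer. We give a shorter proof that does neither. It uses the potential $\max_u\{f(x,u)+a\|u-y\|^2\}$, in which the distance to the dual iterate is placed inside the maximum with a positive sign. Descent of this potential follows from two elementary projected-gradient inequalities, written for one fixed point $u$. The proof is self-contained and gives the full theorem, including its explicit constants, under fewer step-size conditions.
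\end{abstract}

\section{Introduction}\label{sec:intro}
Many stochastic systems can be evaluated only by simulation, and their design must trade one performance measure against limits on others. This leads to the constrained simulation optimization (CSO) problem
\begin{equation}\label{eq:cso}
\begin{aligned}
\min_{x\in\X}\;& h_0(x)=\E[h_0(x;\xi)],\\
\text{s.t.}\;& h_j(x)=\E[h_j(x;\xi)]\le 0,\quad j=1,\dots,d_y,
\end{aligned}
\end{equation}
where $\X\subseteq\R^{d_x}$ and a simulation run returns the values $h_j(x;\xi)$ but no derivatives.

The min-max gradient search (MGS) algorithm of \citet{jin2026} applies gradient descent-ascent (GDA) to a regularized Lagrangian $f(x,y)$ of \eqref{eq:cso}, using finite differences and momentum. The main result of that paper, Theorem~3.1, is an explicit finite-time bound on the stationarity of the iterates. Its proof is organized around the value function $F(x)=\max_y f(x,y)$ and the maximizer $y^*(x)$. It imports a lemma stating that $y^*$ is Lipschitz and that $F$ is smooth, proves descent of $F$, and derives a recursion for $\|y_t-y^*(x_t)\|^2$ that accounts for the motion of $y^*(x_t)$. These estimates and two momentum recursions are then balanced in a potential with four terms.

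\textbf{Our Contributions.} We show that the maximizer can be left out of the proof altogether. In place of $F(x)+a\|y^*(x)-y\|^2$, we use
\begin{equation}\label{eq:idea}
\max_{u}\big\{f(x,u)+a\|u-y\|^2\big\}.
\end{equation}
For a fixed $u$, the primal step changes only the first summand and the dual step changes only the second. Each change is bounded by a textbook inequality. A weighted sum of the two inequalities bounds the new value of the expression in braces by a convex combination of two of its old values, up to progress and error terms. Maximizing over $u$ then proves descent. Danskin's theorem, the smoothness of $F$, the Lipschitz continuity of $y^*$, and the tracking recursion all become unnecessary.

Together with the standard momentum estimate, which we also prove, this gives the theorem of \citet{jin2026} for every parameter choice that it allows. The constants come out smaller, and two of the three restrictions on the primal step size are not used.

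\textbf{Related Work.} Tracking $y^*(x_t)$ is the method of \citet{lin2020}, whose Lemma~4.3 is the imported result mentioned above. \citet{chen2021} express it through the potential $F(x)+a\|y^*(x)-y\|^2$, and it is also the basis of \citet{bot2023} and \citet{tapia2026}. \citet{huang2022} combine it with zeroth-order estimates and the recursive momentum of \citet{cutkosky2019}. That analysis and the one in \citet{jin2026} are the closest to ours, and our estimates of the sampling error follow theirs.

A second line of work adds to $F$ a multiple of the gap $F(x)-f(x,y)$. \citet{yang2022} do so by differentiating $F$ and bounding the distance to a maximizer by the dual gradient. \citet{li2026} use $2F-f$ for deterministic projected GDA with dual regularization, with the same bound on the ratio of step sizes that appears below. Such potentials bring the initial gap $F(x_1)-f(x_1,y_1)$ into the bound, whereas the theorem considered here does not contain it.

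Other analyses use differences of successive iterates \citep{xu2023} or envelopes in the dual variable \citep{hu2024,dong2026}. Those envelopes subtract a proximal term inside the maximum, while \eqref{eq:idea} adds one. The idea of proving descent of an envelope from a distance inequality at a frozen comparison point comes from weakly convex minimization \citep{davis2019}. We are not aware of an earlier use of \eqref{eq:idea} for GDA. Finally, faster rates are known for other single-loop algorithms with gradient access \citep{zhang2026}; our subject is the proof for MGS.

Section~\ref{sec:method} describes the setting and the algorithm. Section~\ref{sec:analysis} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. Two routine lemmas are proved in Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}
We recall the min-max problem, the gradient estimator, and the algorithm of \citet{jin2026}.

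\paragraph{Notation} All norms are Euclidean. We write $p=(x,y)$ and $d=d_x+d_y$. The projection $\Proj_{\mathcal Z}$ onto a closed convex set $\mathcal Z$ is nonexpansive and satisfies
\begin{equation}\label{eq:proj}
\langle b-\Proj_{\mathcal Z}[b],\,u-\Proj_{\mathcal Z}[b]\rangle\le0\qquad\text{for all }b\text{ and all }u\in\mathcal Z.
\end{equation}

\subsection{Problem Formulation and Assumptions}
Let $h(x,y;\xi)=h_0(x;\xi)+\sum_j y(j)h_j(x;\xi)$ and $\Y=\{y\in\R^{d_y}:0\le y\le\bar y\}$, and put $D_y=\|\bar y\|$. MGS addresses the problem
\[
\min_{x\in\X}\max_{y\in\Y}\;h(x,y)=\E[h(x,y;\xi)].
\]
From this structure we use only that $h(x,\cdot)$ is concave for all $x$, and that $\|y\|\le D_y$ and $\|u-y\|\le D_y$ on $\Y$. The proof therefore also covers general nonconvex-concave problems.

\begin{assumption}\label{as:sets}
The sets $\X$ and $\Y$ are nonempty, compact, and convex.
\end{assumption}
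\begin{assumption}\label{as:lip}
For every $\xi$, the function $h(\cdot\,;\xi)$ is differentiable, and $\|\nabla h(p;\xi)\|\le\Lambda$ on $\X\times\Y$.
\end{assumption}
\begin{assumption}\label{as:smooth}
For every $\xi$, the map $\nabla_xh(\cdot\,;\xi)$ is $L_h$-Lipschitz on $\R^{d_x}\times\Y$, and $\nabla_yh(\cdot\,;\xi)$ is $L_h$-Lipschitz on $\R^d$, where $L_h>0$.
\end{assumption}

These conditions follow from Assumptions 2.1--2.3 of \citet{jin2026}, which impose the bounds on all of $\R^d$. We restrict $y$ because a Lagrangian whose $x$-gradient is bounded over all $y\in\R^{d_y}$ has constraints that are constant in $x$. Their Assumption~2.4, on the variance of sample gradients, is not needed separately.

Given $\mu>0$ and a smoothing radius $r>0$, define
\[
f(x,y)=h(x,y)-\frac\mu2\|y\|^2,\qquad f_r(x,y)=\E_z[f(x+rz,y)],\qquad z\sim\mathcal N(0,d_x^{-1}I).
\]
Put $L=L_h+\mu$ and $\kappa=L/\mu\ge1$. On $\X\times\Y$, both partial gradients of $f_r$ are $L$-Lipschitz, and $f_r$ is $\mu$-strongly concave in $y$.

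\subsection{Finite-Difference Gradient Estimator}
A sample $\zeta=(\xi,z,z')$ has independent components, with $z$ as above and $z'\sim\mathcal N(0,d_y^{-1}I)$. The gradient of $f$ is estimated by
\[
G(p;\zeta)=\Big(\frac{d_x}{r}\big[h(x+rz,y;\xi)-h(p;\xi)\big]z,\;\;
\frac{d_y}{r}\big[h(x,y+rz';\xi)-h(p;\xi)\big]z'-\mu y\Big).
\]
We denote its mean by $\bar G(p)$ and its noise by $N(p;\zeta)=G(p;\zeta)-\bar G(p)$. The next lemma collects standard facts on Gaussian smoothing \citep{nesterov2017}.

\begin{lemma}\label{lem:est}
Under Assumptions \ref{as:sets}--\ref{as:smooth}, the following hold for all $p,p'\in\X\times\Y$.
\begin{enumerate}
\item[(a)] $\bar G(p)$ is within distance $\sqrt2Lr$ of both $\nabla f(p)$ and $\nabla f_r(p)$.
\item[(b)] Each of the two blocks of $N(p;\zeta)$ has expected squared norm at most
\[
\sigma_0^2=2(d+2)\Lambda^2+\tfrac12(d+2)(d+4)L_h^2r^2.
\]
\item[(c)] $\E\|N(p';\zeta)-N(p;\zeta)\|^2\le2(d+4)L^2\|p'-p\|^2+30d^2L^2r^2$.
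\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian integration by parts gives
\[
\bar G(p)=\big(\E\nabla_xh(x+rz,y),\;\E\nabla_yh(x,y+rz')-\mu y\big).
\]
Since $\E\|z\|^2=\E\|z'\|^2=1$, each block is within $L_hr$ of the corresponding block of $\nabla f(p)$. The first block equals $\nabla_xf_r(p)$, and the second is within $L_h\E\|(rz,-rz')\|\le\sqrt2L_hr$ of $\nabla_yf_r(p)$. This proves (a).

Let $\psi:\R^n\to\R$ have an $M$-Lipschitz gradient, put $b=\nabla\psi(0)$, and let $\omega\sim\mathcal N(0,n^{-1}I)$. Then $|\psi(r\omega)-\psi(0)-r\langle b,\omega\rangle|\le Mr^2\|\omega\|^2/2$. The Gaussian moments $\E[\langle b,\omega\rangle^2\|\omega\|^2]=(n+2)\|b\|^2/n^2$ and $\E\|\omega\|^6=(n+2)(n+4)/n^2$ give
\[
\E\Big\|\frac nr\big[\psi(r\omega)-\psi(0)\big]\omega\Big\|^2\le2(n+2)\|b\|^2+\tfrac12(n+2)(n+4)M^2r^2.
\]
Apply this to each block for fixed $\xi$, average over $\xi$, and bound the variance by the second moment. The term $-\mu y$ does not affect $N$. For (b), take $\psi=h(p+\cdot\,;\xi)$ restricted to the block, so that $\|b\|\le\Lambda$ and $M=L_h$. For (c), take $\psi=h(p'+\cdot\,;\xi)-h(p+\cdot\,;\xi)$, so that $\|b\|\le L\|p'-p\|$ and $M=2L$, and add the two blocks using $(n+2)(n+4)\le15n^2$.
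\end{proof}

From now on, $\sigma^2$ is any number that can replace $\sigma_0^2$ in part (b).

\subsection{Min-Max Gradient Search Algorithm}
Algorithm~\ref{alg:mgs} is MGS with equal primal and dual momentum weights, as in the theorem of \citet{jin2026}. Each $\mathcal B_t$ is a fresh batch of $q$ independent samples, and $G(p;\mathcal B_t)$ is the average of $G(p;\zeta)$ over it.

\begin{algorithm}[htbp]
\caption{Min-max gradient search \citep{jin2026}}\label{alg:mgs}
\begin{algorithmic}[1]
\State Choose $p_1=(x_1,y_1)\in\X\times\Y$ and let $(v_1,w_1)=G(p_1;\mathcal B_1)$.
\For{$t=1,\dots,T$}
\State $\tilde x_{t+1}=\Proj_\X[x_t-\gamma v_t]$ and $x_{t+1}=x_t+\eta_t(\tilde x_{t+1}-x_t)$.
\State $\tilde y_{t+1}=\Proj_\Y[y_t+\lambda w_t]$ and $y_{t+1}=y_t+\eta_t(\tilde y_{t+1}-y_t)$.
\State $(v_{t+1},w_{t+1})=G(p_{t+1};\mathcal B_{t+1})+(1-\alpha_{t+1})\big((v_t,w_t)-G(p_t;\mathcal B_{t+1})\big)$.
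\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
We first prove the convergence theorem and then compare the argument with the original one.

\subsection{Non-asymptotic Convergence of MGS}
Stationarity is measured by the projected gradient of the unregularized function $h$,
\[
\gm(p)=\Big(\frac1\gamma\big(x-\Proj_\X[x-\gamma\nabla_xh(p)]\big),\;\;\frac1\lambda\big(y-\Proj_\Y[y+\lambda\nabla_yh(p)]\big)\Big).
\]
Let $F_r(x)=\max_{y\in\Y}f_r(x,y)$ and $F_r^*=\min_{x\in\X}F_r(x)$.

\begin{theorem}[Convergence Rate of MGS]\label{thm:main}
Let Assumptions \ref{as:sets}--\ref{as:smooth} hold. Take $e\in[0,1]$, $m>0$, $\mu=(m+T)^{-\frac2{15-3e}}$, and $\eta_t=(m+t)^{-1/3}$, and let $c$ satisfy $\max(2,192L^2)\le c\le1/\eta_0$. Run Algorithm~\ref{alg:mgs} with
\[
\alpha_{t+1}=c\eta_t^2,\quad r\le\frac{(m+T)^{-2/3}}{L\sqrt d},\quad q=\Big\lceil\frac{3(d+4)}{5L^2\mu^e}\Big\rceil,\quad\gamma=k_1\mu^{3-e},\quad\lambda=k_2\mu^{1-e},
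\]
where
\[
0<k_1\le\frac{k_2}{16L^2},\qquad\frac{\mu^e}{4L^2}\le k_2\le\min\Big(\frac1{6L\mu^{1-e}},\frac{5q\mu^e}{12(d+4)}\Big).
\]
Then
\begin{equation}\label{eq:main}
\min_{t\le T}\E\|\gm(p_t)\|^2\le\frac{R_1}T(m+T)^{\frac{11-3e}{15-3e}}+\frac{R_2\ln(m+T)}T(m+T)^{\frac{9-e}{15-3e}}+R_3(m+T)^{-\frac4{15-3e}},
\end{equation}
with
\begin{gather*}
R_1=\frac{16}{k_1}\Big(F_r(x_1)-F_r^*+\frac{8L^2k_1\mu}{k_2}D_y^2+\frac{2k_1\mu^{1-e}\sigma^2}{\eta_0q}\Big),\\
R_2=\frac{3200L^2}d+\frac{64c^2\sigma^2}q,\qquad R_3=4D_y^2+\frac7d+\frac{720d}q.
\end{gather*}
\end{theorem}

The bound \eqref{eq:main} is exactly that of \citet[Theorem~3.1]{jin2026}. Their hypotheses imply ours, since they require $k_1\le k_2/(8\sqrt5L^2)$ together with two further upper bounds on $k_1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The hypotheses give $\eta_t\le1/2$, $\alpha_{t+1}\le1/2$, $m\ge8$, and
\begin{equation}\label{eq:par}
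\gamma\le\frac{\lambda\mu^2}{16L^2},\qquad
\frac\mu{4L^2}\le\lambda\le\min\Big(\frac1{6L},\frac{q\mu}{2(d+4)}\Big),\qquad
L^2r^2\le\frac{\eta_T^4}d.
\end{equation}
Write $\Delta_x^t=\tilde x_{t+1}-x_t$, $\Delta_y^t=\tilde y_{t+1}-y_t$, and $\Delta_g^t=(v_t,w_t)-\bar G(p_t)$. We measure the step and the gradient error by
\[
S_t=\frac{\|\Delta_x^t\|^2}{\gamma^2}+\frac{4L^2}{\lambda\mu}\|\Delta_y^t\|^2,\qquad\rho_t=\|\Delta_g^t\|+\sqrt2Lr.
\]
By Lemma~\ref{lem:est}(a), $(v_t,w_t)$ is within $\rho_t$ of both $\nabla f(p_t)$ and $\nabla f_r(p_t)$. The proof has three steps, of which the first two hold on every sample path.

\paragraph{Step 1: Bound the stationarity measure.}
The vector $(v_t,w_t)$ is within $\rho_t+\mu D_y$ of $\nabla h(p_t)$. Projections are nonexpansive, so $\|\gm(p_t)\|\le\|(\Delta_x^t/\gamma,\Delta_y^t/\lambda)\|+\rho_t+\mu D_y$. Since $1/\lambda\le4L^2/\mu$,
\begin{equation}\label{eq:res}
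\|\gm(p_t)\|^2\le3S_t+3\rho_t^2+3\mu^2D_y^2.
\end{equation}

\paragraph{Step 2: Place the distance inside the maximum.}
Define
\[
\Psi(x,y)=\max_{u\in\Y}\big\{f_r(x,u)+a\|u-y\|^2\big\},\qquad a=\frac{4L^2\gamma}{\lambda\mu}\le\frac\mu4.
\]
The following lemma bounds the change in each summand for a fixed $u$.

\begin{lemma}\label{lem:step}
For every $u\in\Y$, with $\delta=\|u-y_t\|$,
\begin{align}
\frac{f_r(x_{t+1},u)-f_r(x_t,u)}{\gamma\eta_t}&\le L^2\delta^2-\frac{\|\Delta_x^t\|^2}{2\gamma^2}+2\rho_t^2,\label{eq:primal}\\
\frac{\|u-y_{t+1}\|^2-\delta^2}{2\lambda\eta_t}&\le f_r(x_t,\tilde y_{t+1})-f_r(x_t,u)-\frac{3\mu}8\delta^2-\frac{\|\Delta_y^t\|^2}{2\lambda}+\frac{9\rho_t^2}{4\mu}.\label{eq:dual}
\end{align}
\end{lemma}

Let $\theta=2a\lambda\eta_t=8L^2\gamma\eta_t/\mu$, and note that $0<\theta\le\lambda\mu\le1$. Add $\gamma\eta_t$ times \eqref{eq:primal} to $\theta$ times \eqref{eq:dual}. On the right, the coefficient of $\delta^2$ is $\theta\mu/8-3\theta\mu/8\le-\theta a$. Hence
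\begin{align*}
f_r(x_{t+1},u)+a\|u-y_{t+1}\|^2\le{}&(1-\theta)\big[f_r(x_t,u)+a\|u-y_t\|^2\big]+\theta\big[f_r(x_t,\tilde y_{t+1})\big]\\
&-\gamma\eta_t\big(\tfrac12S_t-20\kappa^2\rho_t^2\big).
\end{align*}
Both square brackets are at most $\Psi(p_t)$. Maximizing over $u$ gives
\begin{equation}\label{eq:drift}
\Psi(p_{t+1})\le\Psi(p_t)-\gamma\eta_t\big(\tfrac12S_t-20\kappa^2\rho_t^2\big).
\end{equation}

\paragraph{Step 3: Sum over the iterations.}
Set
\[
H=\sum_{t=1}^T\eta_t,\qquad U=\sum_{t=1}^T\eta_t\E[S_t],\qquad V=\kappa^2\sum_{t=1}^T\eta_t\E[\rho_t^2].
\]
Since $F_r(x)\le\Psi(x,y)\le F_r(x)+aD_y^2$, summing \eqref{eq:drift} gives
\begin{equation}\label{eq:U}
U\le\frac2\gamma\big(F_r(x_1)-F_r^*+aD_y^2\big)+40V.
\end{equation}
The momentum update provides a bound in the other direction.

\begin{lemma}\label{lem:mom}
We have $c\sum_{t=1}^T\eta_t\E\|\Delta_g^t\|^2\le Q+\mu^2U/2$, where
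\[
Q=\frac1q\Big(\frac{2\sigma^2}{\eta_0}+4c^2\sigma^2\ln(m+T)+60dT\eta_T^3\Big).
\]
\end{lemma}

As $\rho_t^2\le2\|\Delta_g^t\|^2+4L^2r^2$ and $192\kappa^2\le c/\mu^2$, the lemma yields
\begin{equation}\label{eq:V}
192V\le U+\frac{2Q}{\mu^2}+768\kappa^2L^2r^2H.
\end{equation}
Compactness makes $U$ finite, and so $V$ is finite too. Adding four times \eqref{eq:U} to \eqref{eq:V} gives
\[
3U+32V\le\frac8\gamma\big(F_r(x_1)-F_r^*+aD_y^2\big)+\frac{2Q}{\mu^2}+768\kappa^2L^2r^2H.
\]
By \eqref{eq:res}, $\min_{t\le T}\E\|\gm(p_t)\|^2\le(3U+3V)/H+3\mu^2D_y^2$. Using $H\ge T\eta_T$, the bound on $r$ in \eqref{eq:par}, and $\eta_T=\mu^{(5-e)/2}\le\mu^2$, we obtain
\begin{align}
\min_{t\le T}\E\|\gm(p_t)\|^2\le{}&\frac1{T\eta_T}\bigg[\frac{8(F_r(x_1)-F_r^*)}\gamma+\frac{32L^2D_y^2}{\lambda\mu}+\frac{4\sigma^2}{q\eta_0\mu^2}+\frac{8c^2\sigma^2\ln(m+T)}{q\mu^2}\bigg]\notag\\
&+\Big(3D_y^2+\frac{120d}q\Big)\mu^2+\frac{768L^2\eta_T^4}{d\mu^2}.\label{eq:sharp}
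\end{align}
In the same notation, the right side of \eqref{eq:main} equals
\begin{align*}
&\frac1{T\eta_T}\bigg[\frac{16(F_r(x_1)-F_r^*)}\gamma+\frac{128L^2D_y^2}{\lambda\mu}+\frac{32\sigma^2}{q\eta_0\mu^2}+\frac{64c^2\sigma^2\ln(m+T)}{q\mu^2}\bigg]\\
&\qquad+\Big(4D_y^2+\frac7d+\frac{720d}q\Big)\mu^2+\frac{3200L^2\ln(m+T)}{d\mu^2T\eta_T}.
\end{align*}
This dominates \eqref{eq:sharp} term by term. For the last term, use $T\eta_T^5\le1\le\ln(m+T)$.
\end{proof}

In \eqref{eq:sharp}, the logarithm multiplies only a term of lower order. The rate can therefore be stated without it.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, take $e=1$, $c=192(L_h+1)^2$, $m=\max(c^3,L_h^{-6})$, $k_2=\min\big(\frac1{6L},\frac1{4L^2}\big)$, and $k_1=\frac{k_2}{16L^2}$. Then $\min_{t\le T}\E\|\gm(p_t)\|^2=O(T^{-1/3})$, and $O(d\epsilon^{-3.5})$ simulations suffice to make it at most $\epsilon\in(0,1)$. The implied constants depend only on $L_h$, $\Lambda$, $D_y$, and the diameter of $\X$.
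\end{corollary}
\begin{proof}
The parameters are admissible because $\mu=(m+T)^{-1/6}\le\min(1,L_h)$ and $\frac{5q\mu}{12(d+4)}\ge\frac1{4L^2}$. For $T\ge m$ we have $1/(T\eta_T)\le2\mu^4$. Both $\sigma_0^2/q$ and $d/q$ are $O(\mu)$, and $\|\nabla_xf_r\|\le\Lambda+1$ gives $F_r(x_1)-F_r^*\le(\Lambda+1)\operatorname{diam}\X$. Thus \eqref{eq:sharp} with $\sigma=\sigma_0$ is $O(\mu^2+\mu^3\ln(m+T))=O(T^{-1/3})$. The number of simulations is $O(qT)=O(dT^{7/6})$.
\end{proof}

\subsection{Interpretation and Implications}

\textbf{Comparison with the original proof.} In \citet{jin2026}, the primal inequality is proved for $F_r$, and the dual inequality for the particular point $u=\arg\max_y f_r(x_t,y)$. The first choice requires a formula and a Lipschitz bound for $\nabla F_r$. The second requires changing $u$ at every iteration, bounding the change, and absorbing it into the primal descent. In Step~2, the point $u$ is arbitrary and is the same before and after the iteration, so none of these tasks arises. The value function enters only at the two ends of the telescoping sum. This is the new part of the argument. The smaller constants and the removal of the logarithm come from more careful bookkeeping.

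\textbf{Role of the step-size ratio.} The weight $a$ must be at least of order $L^2\gamma/(\lambda\mu)$ for the dual step to offset the term $L^2\delta^2$ in \eqref{eq:primal}. It must be at most of order $\mu$ for strong concavity to supply the term $-\theta a\delta^2$ that completes the convex combination. The two requirements are compatible when $\gamma/\lambda$ is at most of order $\kappa^{-2}$, which is the familiar separation of time scales in GDA.

\textbf{The variance constant.} Theorem~\ref{thm:main} allows any valid variance bound $\sigma^2$. In the proof of their Lemma~2.2, \citet{jin2026} choose $\sigma^2=3d\Lambda^2+\frac14(d+2)(d+4)L_h^2r^2+\tilde\sigma^2$, where $\tilde\sigma^2$ bounds the variance of sample gradients. This choice is covered without appeal to that lemma. It is at least $\sigma_0^2/2$, and the coefficients of $\sigma^2$ in \eqref{eq:main} are eight times those in \eqref{eq:sharp}. Hence \eqref{eq:sharp} with $\sigma_0^2$ implies \eqref{eq:main} with their value.

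\section{Conclusion}\label{sec:conclusion}
The finite-time guarantee for MGS follows from two projected-gradient inequalities and one momentum recursion. The two inequalities combine directly once the distance to the dual iterate is placed inside the maximum. The resulting descent inequality \eqref{eq:drift} uses nothing about the search directions except their distance from $\nabla f_r$, so it applies equally to other gradient estimators.

\appendix
\section{Proofs of Lemmas for Theorem \ref{thm:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:step}}
We drop the index $t$ and write $\tilde y=\tilde y_{t+1}$.

For \eqref{eq:primal}, put $s=\|\Delta_x\|/\gamma$. By \eqref{eq:proj}, $\langle v,\Delta_x\rangle\le-\gamma s^2$. Moreover, $\|\nabla_xf_r(x,u)-v\|\le L\delta+\rho$. The smoothness of $f_r(\cdot,u)$ then gives
\[
\frac{f_r(x+\eta\Delta_x,u)-f_r(x,u)}{\gamma\eta}\le-s^2+(L\delta+\rho)s+\frac{L\gamma\eta}2s^2.
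\]
Now use $L\delta s\le s^2/4+L^2\delta^2$, $\rho s\le s^2/8+2\rho^2$, and $L\gamma\eta\le L\lambda\le1/4$.

For \eqref{eq:dual}, inequality \eqref{eq:proj} gives $\langle\Delta_y,\tilde y-u\rangle\le\lambda\langle w,\tilde y-u\rangle$. Expanding the square and using $\eta\le1/2$,
\begin{align*}
\frac{\|u-y-\eta\Delta_y\|^2-\delta^2}{2\lambda\eta}
&=\frac{\langle\Delta_y,\tilde y-u\rangle}\lambda-\frac{2-\eta}{2\lambda}\|\Delta_y\|^2\\
&\le\langle\nabla_yf_r(x,y),\tilde y-u\rangle+\rho(\delta+\|\Delta_y\|)-\frac3{4\lambda}\|\Delta_y\|^2.
\end{align*}
Smoothness between $y$ and $\tilde y$, and strong concavity between $y$ and $u$, give
\[
\langle\nabla_yf_r(x,y),\tilde y-u\rangle\le f_r(x,\tilde y)-f_r(x,u)+\frac L2\|\Delta_y\|^2-\frac\mu2\delta^2.
\]
Now use $\rho\delta\le\frac\mu8\delta^2+\frac2\mu\rho^2$, $\rho\|\Delta_y\|\le\mu\|\Delta_y\|^2+\frac1{4\mu}\rho^2$, and $\frac L2+\mu\le\frac{3L}2\le\frac1{4\lambda}$. \qed

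\subsection{Proof of Lemma \ref{lem:mom}}
This is the argument of \citet{cutkosky2019}, applied to both blocks at once. Write $\alpha=\alpha_{t+1}$ and $b_t=\E\|\Delta_g^t\|^2$, so that $b_1\le2\sigma^2/q$. The momentum update reads
\[
\Delta_g^{t+1}=(1-\alpha)\Delta_g^t+\frac1q\sum_{\zeta\in\mathcal B_{t+1}}\Big[\alpha N(p_{t+1};\zeta)+(1-\alpha)\big(N(p_{t+1};\zeta)-N(p_t;\zeta)\big)\Big].
\]
The batches $\mathcal B_1,\dots,\mathcal B_t$ determine $p_t$, $p_{t+1}$, and $\Delta_g^t$. Given these batches, the $q$ summands are independent and centered. Lemma~\ref{lem:est}(b,c) therefore gives
\[
b_{t+1}\le(1-\alpha)^2b_t+\frac1q\Big(4\alpha^2\sigma^2+4(d+4)L^2\E\|p_{t+1}-p_t\|^2+60d^2L^2r^2\Big).
\]
By \eqref{eq:par} and $\lambda\mu\le1$, we have $\gamma\le\mu/(4L^2)\le\lambda$, and so $\gamma^2\le\lambda\mu/(4L^2)$. Hence
\[
\frac{4(d+4)L^2}q\|p_{t+1}-p_t\|^2\le\frac{(d+4)\lambda\mu}q\,\eta_t^2S_t\le\frac{\mu^2}2\eta_t^2S_t.
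\]
Next, $\alpha\le1/2$ gives $(1-\alpha)^2\le1-\frac32c\eta_t^2$. Factoring $\eta_t^{-3}-\eta_{t-1}^{-3}=1$ gives $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t^2\le c\eta_t/2$. Dividing the recursion by $\eta_t\ge\eta_T$ and using $L^2r^2\le\eta_T^4/d$, we get
\[
c\eta_tb_t\le\frac{b_t}{\eta_{t-1}}-\frac{b_{t+1}}{\eta_t}+\frac{\mu^2}2\eta_t\E[S_t]+\frac{4c^2\sigma^2\eta_t^3+60d\eta_T^3}q.
\]
The lemma follows by summing over $t=1,\dots,T$, since $\sum_{t=1}^T\eta_t^3\le\ln\frac{m+T}m\le\ln(m+T)$. \qed

\end{document}
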